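# Shard Sampling: The Price of Faithful Domain Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based data mixing reads the coefficients of a linear fit to proxy runs as the values of $d$ data domains. Outcomes are rarely linear in the mix, so we ask when a domain that is better than another at every mix is guaranteed the larger coefficient. We call a sampling design with this property *faithful*. Uncapped Dirichlet sampling is faithful. The vertex sampling of LinMix need not be once the domain caps $u_k$ are unequal, and it can select only inferior domains even with unlimited runs. We then determine the factor by which faithfulness increases the number of proxy runs, as measured by D-efficiency. For polynomial outcomes of degree $\ell\le d$ and every choice of caps, this factor is the geometric mean of $\min(\ell,u_k/u_{\min})$, up to constants that depend only on the sum of the caps. For arbitrary outcomes, its worst case is $\Theta(\min(d,u_{\max}/u_{\min}))$. The lower bounds hold for all designs, and they are attained by sampling equal shards of the domains or by sampling an ellipsoid. Faithfulness costs a constant factor on a Zipfian corpus, while a single nearly empty domain raises the cost to order $d$.

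## 1 Introduction

The domain weights of a pretraining corpus are often chosen by training small proxy models on many mixes and regressing their performance on the mix (Liu et al., 2025; Chen et al., 2026). Baniecki et al. (2026) interpret the coefficients of a linear regression as *domain attributions*. Their method, LinMix, draws the proxy mixes from the vertices of a capped simplex. They prove that this design is optimal when the caps are equal and the expected outcome is linear in the mix.

In this work, we study what the attributions mean without these two assumptions. Real domains differ widely in size, and fitted outcomes are exponential (Ye et al., 2025) or contain significant interactions (Mao and Du, 2026). The linear fit is then an approximation whose coefficients depend on the design, however many runs are used.

**Faithful attribution.** Suppose that moving weight from domain $k$ to domain $j$ never hurts. A minimal requirement on an attribution is that it does not rank $k$ above $j$. In particular, two interchangeable domains should receive equal values even if one is larger. Which designs guarantee this, and how much information must they give up?

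**Contributions.** We characterize the faithful designs and introduce shard sampling (§3). We show that vertex sampling can reverse the attributions, and that reweighting the vertices generically cannot make it faithful (§4). Our main result gives matching upper and lower bounds on the cost of faithfulness (§5, Theorem 1). To our knowledge, no lower bound on this cost was known. The classical guarantee of an elliptical design (Li and Duan, 1989) costs a factor of order $d$, which our upper bound reduces to a constant for Zipfian caps. Appendix A discusses earlier work.

## 2 Background

Fix $d\ge3$ domains with caps $u_1\ge\dots\ge u_d>0$ whose sum $\kappa$ exceeds one. The feasible mixes form the capped simplex
$$\mathcal P:=\Big\{\pi\in\mathbb R^d:\ \textstyle\sum_k\pi_k=1,\ 0\le\pi_k\le u_k\Big\}.$$
We write $\rho_k:=u_k/u_d$ for the relative size of domain $k$ and set $\omega:=\min(1,\kappa-1)/\kappa$. Coordinate $k$ of the prior mix $u/\kappa$ can move by $\pm\omega u_k$ without leaving $[0,u_k]$.

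**Sampling mixes.** A *design* is the law of a random mix $\pi\in\mathcal P$ whose information matrix $H:=\mathbb E[\pi\pi^\top]$ is positive definite. This includes the empirical law of the rows of a full-rank design matrix. *Vertex sampling* orders the domains uniformly at random and fills each to its cap until the total weight reaches one.

**Fitting attributions.** Let $f(\pi)$ be the expected outcome of a run, where larger is better. Least squares estimates the attribution
$$\beta(f):=H^{-1}\,\mathbb E[\pi f(\pi)].$$
Since $\langle\beta,\pi\rangle=\beta_k+\sum_{l\ne k}(\beta_l-\beta_k)\pi_l$, differences of attributions are the slopes of a regression with an intercept. Let $R_{jk}$ be the residual of $\pi_j$ after linear regression on $1$ and $(\pi_l)_{l\ne j,k}$. The partial regression formula and the normal equations give
$$\beta_j-\beta_k=\frac{\mathbb E[R_{jk}f]}{\mathbb E[R_{jk}^2]},\tag{1}$$
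$$\operatorname{Cov}(W,f)=\sum_{k<d}\operatorname{Cov}(W,\pi_k)\,(\beta_k-\beta_d)\quad\text{for every affine function }W\text{ of }\pi.\tag{2}$$

**Optimizing the target mix.** LinMix centers $\beta$ and maximizes an isoelastic objective with curvature $r\in[0,1]$ over $\mathcal P$. At $r=0$, the objective is $\langle\beta,\pi\rangle$. For $r>0$, the maximizer is unique and its support is the set of positively attributed domains, provided that their caps sum to more than one (Baniecki et al., 2026, Proposition 1).

**Measuring information.** We use the D-criterion
$$\mathcal D:=\det(H)^{1/(d-1)}=\det\operatorname{Cov}(\pi_2,\dots,\pi_d)^{1/(d-1)}.$$
The two determinants agree because $\pi\mapsto(\sum_k\pi_k,\pi_2,\dots,\pi_d)$ has determinant one. With $m$ runs and homoscedastic noise, the volume of the confidence ellipsoid for the differences $\beta_k-\beta_1$ depends on the design only through $m\mathcal D$.

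## 3 Faithful Domain Attribution

Domain $j$ *dominates* domain $k$ under $f$ if $f(\pi+s(e_j-e_k))\ge f(\pi)$ whenever $s\ge0$ and both mixes are feasible. A design is **$\ell$-faithful** if this implies $\beta_j(f)\ge\beta_k(f)$ for all $j\ne k$ and all polynomials $f$ of degree at most $\ell$. It is **faithful**, or $\infty$-faithful, if the same holds for all continuous $f$. Every design is $1$-faithful.

**Characterizing faithful designs.** The exponential mixing law alone decides whether a design is faithful.

> **Proposition 1 (Characterization of faithful designs).** The following are equivalent.
>
> (i) The design is faithful.
>
> (ii) For every exponential law $f(\pi)=-e^{-\langle t,\pi\rangle}$, the inequality $t_j>t_k$ implies $\beta_j\ge\beta_k$.
>
> (iii) For all $j\ne k$, the conditional mean of $\pi_j$ given $(\pi_l)_{l\ne j,k}$ is affine.
>
> If these hold and $f(\pi)=g(\langle t,\pi\rangle)$ for a continuous, strictly increasing $g$, then $\langle\beta(f),\pi\rangle$ and $f(\pi)$ have the same maximizers over $\mathcal P$.

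> **Corollary 1 (Three faithful designs).** The following designs are faithful:
>
> (a) Dirichlet sampling on the uncapped simplex, with any fixed mean and a random concentration;
>
> (b) vertex sampling with equal caps;
>
> (c) any elliptical design, that is, an affine image of a rotation-invariant random vector.

Proofs for this section and the next are in Appendix B.

**Shard sampling.** Symmetry makes a design with equal caps faithful. We restore this symmetry by cutting the domains into shards of equal weight. Let
$$p_k:=\min(\ell,\rho_k),\qquad n_k:=\lfloor\rho_k^2/p_k\rfloor\ge1,\qquad n:=\textstyle\sum_kn_k.$$
Domain $k$ receives $n_k$ shards, each with an independent uniform sign, and $X_k$ denotes the sum of these signs. With $h:=\omega u_d/11$, define
$$\Phi(x)_k:=\frac{u_k}{\kappa}+h\Big(x_k-\frac{n_k}{n}\sum_lx_l\Big).\tag{3}$$
For $\ell=\infty$, *shard sampling* returns the mix $\Phi(X)$. For finite $\ell$, large domains receive more shards, so $\Phi(X)$ can violate their caps. We then return $\Phi(Z)$, where $Z$ has a smaller range than $X$ and the same moments up to degree $\ell+1$ (Lemma 2).

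## 4 Examples

### 4.1 Vertex sampling can reverse the attributions

With caps $(1,1,\frac12)$, vertex sampling draws $e_1$ and $e_2$ with probability $\frac13$ each, and $\frac12(e_1+e_3)$ and $\frac12(e_2+e_3)$ with probability $\frac16$ each. Under $f=-(1-\pi_2)^2$, domains 1 and 3 are interchangeable. However, $R_{31}=\pi_3-\frac16+\frac4{29}(\pi_2-\frac5{12})$, and Eq. (1) gives $\beta_3-\beta_1=\frac5{18}$. This design is not even $2$-faithful.

The failure persists with many domains of comparable size. Consider an even number $M$ of topics. Topic $i$ has a small domain $s_i$ with cap $2/M$ and a large domain $l_i$ with cap $4/M$, so $\kappa=6$. The outcome averages one exponential law per topic,
$$f(\pi)=-\frac1M\sum_{i=1}^M\exp\big(-M(\pi_{s_i}+\Gamma\pi_{l_i})\big),\qquad\Gamma>1.\tag{4}$$
A token of the large domain is worth exactly $\Gamma$ tokens of the small one.

> **Proposition 2 (Vertex sampling prefers the inferior domains).** There is an absolute $M_0$ such that, for all even $M\ge M_0$ and all $\Gamma>1$, vertex sampling gives $\beta_{s_i}\ge\beta_{l_{i'}}+\frac1{20}$ for all $i,i'$.

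With these attributions, LinMix selects only small domains at every curvature. By Jensen's inequality, its loss $-f$ is at least $e^{-1}$, whereas the prior mix already achieves $e^{-(1+2\Gamma)/3}$. Shard sampling with $\ell=\infty$ is faithful and symmetric in the topics, and it ranks the large domains strictly higher by Eq. (6) below. For every $r>0$, it leads to the uniform mix of large domains, which has the optimal loss $e^{-\Gamma}$.

### 4.2 Reweighting the vertices does not restore faithfulness

> **Proposition 3 (Generic caps admit no faithful vertex design).** Suppose that the caps are distinct, no subset of them sums to one, and $\mathcal P$ has more than $2d$ vertices. Then no design supported on vertices is faithful.

This also covers pairing runs by reversed permutations and keeping the best-conditioned of many vertex designs.

## 5 Theoretical Analysis

We define the *price of faithfulness* and a measure of the imbalance of the caps by
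$$\operatorname{Price}_\ell:=\frac{\sup\{\mathcal D:\text{all designs}\}}{\sup\{\mathcal D:\ell\text{-faithful designs}\}},\qquad G_\ell:=\Big(\prod_{k=2}^d\min(\ell,\rho_k)\Big)^{1/(d-1)}.$$
The price is the factor by which the number of runs must grow to preserve the confidence volume.

> **Theorem 1 (The price of faithfulness).** There is an absolute constant $c>0$ such that, for all $d\ge3$, all caps, and all $\ell\in\{1,2,\dots,\infty\}$,
> $$c\,\omega^2\,G_{\min(\ell,d)}\ \le\ \operatorname{Price}_\ell\ \le\ \omega^{-2}\min(121\,G_\ell,\ d).\tag{5}$$
> Shard sampling achieves the first term of the upper bound, and an elliptical design achieves the second.

> **Corollary 2 (Tight rates).** The following hold with constants that depend only on $\kappa$.
>
> (a) If $\ell\le d$ or $\rho_1\le d$, then $\operatorname{Price}_\ell=\Theta(G_\ell)$.
>
> (b) The worst price over caps with $\rho_1\le\rho$ is $\Theta(\min(\ell,d,\rho))$.
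>
> (c) If $u_k\propto k^{-s}$ with $s\ge0$, then $\operatorname{Price}_\infty=O(e^s)$.
>
> (d) If $u_d\le u_{d-1}/d$, then $\operatorname{Price}_\infty=\Theta(d)$.

Appendix C contains the proofs. The lower bound comes from a conflict between small and large domains. A tiny domain barely moves, so its attribution measures a derivative of $f$. A large domain that switches between zero and its cap measures a secant slope. Faithfulness requires the two measurements to agree whenever the domains are interchangeable. As the tiny domain is compared with all others at once, it forces their joint law towards rotational symmetry. In the limit this symmetry is exact.

> **Proposition 4 (One vanishing domain forces an ellipsoid).** Let $d\ge4$, fix $u_1,\dots,u_{d-1}$, and take faithful designs with $u_d\to0$. If $(\pi_2,\dots,\pi_{d-1})$ converges in law to a vector with nonsingular covariance $\Sigma$, then the limit is elliptical and $\Sigma_{kk}\le u_k^2/(4(d-2))$.

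The caps alone only bound this variance by $u_k^2/4$. Baniecki et al. (2026) discard the nearly empty topic–format pairs and find that the remaining sizes are approximately Zipfian. By parts (c) and (d) of Corollary 2, such trimming can lower the price of faithfulness from order $d$ to a constant.

## 6 Conclusion

With unequal caps, an informative design can give linear attributions that contradict a uniform ordering of the domains. Preventing this has a cost governed by the degree of the outcome, the number of domains, and their sizes relative to the smallest one. Shard sampling pays the least possible cost, up to constants, whenever the degree or the size ratio is at most $d$. Appendix D states the limitations, including the regime in which our bounds for individual caps do not meet.

## Appendix A: Related Work

**Design of experiments.** Vertex designs are optimal for linear outcomes on the simplex (Kiefer, 1961), and Baniecki et al. (2026) extend this to equal caps. Designing against a wrong model goes back to Box and Draper (1959), and Mao and Du (2026) compute proxy designs for both linear and quadratic outcomes. These two works control prediction error, whereas we constrain the order of the fitted coefficients.

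**Misspecified regression.** Under an elliptical design, least squares recovers the direction of a single-index model (Li and Duan, 1989). Linear conditional means in all directions characterize such designs (Eaton, 1986). Faithfulness asks only for the order of the coordinates and involves only the directions $e_j-e_k$, which leaves room for far more efficient designs. Proposition 4 shows that these finitely many directions still force ellipticity when one cap vanishes.

Yitzhaki (1996) writes a regression slope as an average derivative. The weights are nonnegative when the regressor has a linear conditional mean (Angrist and Krueger, 1999; Borusyak and Hull, 2024), and regressions on several treatments can fail to yield such averages (Goldsmith-Pinkham et al., 2024). Proposition 1 adapts this known principle to the simplex. Our main contribution is the cost of imposing it on all pairs of domains under caps.

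**Data attribution.** Dominance is a continuous form of the desirability relation in cooperative games (Maschler and Peleg, 1966). Lee et al. (2025) use the word faithful for a different axiom, namely that the value of a group does not change when other groups are split. Lundborg and Pfister (2023) define model-free effects of compositions and estimate them semiparametrically. We keep least squares and vary the design.

**Techniques.** Lemma 2 combines separation with hypercontractivity in the manner of Austrin and Håstad (2011). The variance decrement in Theorem 2 is a linear analogue of the conditioning argument of Barak et al. (2011).

## Appendix B: Proofs

Let $\mathcal F_{jk}$ be the $\sigma$-field generated by $(\pi_l)_{l\ne j,k}$. Condition (iii) of Proposition 1 says that $\mathbb E[R_{jk}\mid\mathcal F_{jk}]=0$.

**Proof of Proposition 1.** Condition (ii) is a special case of (i).

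*From (ii) to (iii).* The attribution is continuous in $t$, so (ii) gives $\beta_j=\beta_k$ when $t_j=t_k=0$. By Eq. (1), $R_{jk}$ is orthogonal to every function $\exp(-\sum_{l\ne j,k}t_l\pi_l)$. By the Stone–Weierstrass theorem, it is orthogonal to every continuous function of $(\pi_l)_{l\ne j,k}$, which gives (iii).

*From (iii) to (i).* Let $\pi'$ be a conditionally independent copy of $\pi$ given $\mathcal F_{jk}$. Then $\pi-\pi'=\Delta(e_j-e_k)$ with $\Delta=R_{jk}(\pi)-R_{jk}(\pi')$. Cross terms vanish by (iii), so Eq. (1) becomes
$$\beta_j-\beta_k=\frac{\mathbb E\big[\Delta\,(f(\pi)-f(\pi'))\big]}{\mathbb E[\Delta^2]}.\tag{6}$$
If $j$ dominates $k$, the integrand in the numerator is nonnegative.

*Maximizers.* For $f=g(\langle t,\pi\rangle)$, Eq. (6) shows that $\beta_j-\beta_k$ has the same sign as $t_j-t_k$. A mix maximizes a linear function over $\mathcal P$ exactly when no weight can be moved to a domain with a strictly larger coefficient. Thus $\langle\beta,\pi\rangle$, $\langle t,\pi\rangle$, and $f$ have the same maximizers. ∎

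**Proof of Corollary 1.** For a Dirichlet law with mean $a$, we have $\mathbb E[\pi_j\mid\mathcal F_{jk}]=\frac{a_j}{a_j+a_k}(\pi_j+\pi_k)$. This is affine in the other coordinates and does not depend on the concentration, which proves (a). In (b), exchangeability gives the conditional mean $\frac12(\pi_j+\pi_k)$. In (c), write $R_{jk}=\langle v,\xi\rangle$ with $\xi$ rotation-invariant. The coordinates $\pi_l$ with $l\ne j,k$ are uncorrelated with $R_{jk}$, so reflecting $\xi$ in $v^\perp$ fixes them and negates $R_{jk}$. ∎

**Proof of Proposition 2.** Let $Q:=M/2$. The greedy fill spends multiples of $1/Q$. Hence every small domain is empty or full, and so is every large domain except at most one, which is half full. Let $S$ count the full small domains.

By symmetry between topics, $\beta$ takes one value $\beta_s$ on the small domains and one value $\beta_l$ on the large ones. The fit is therefore a simple regression on the total small weight $S/Q$, and
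$$\beta_s-\beta_l=Q\operatorname{Cov}(f,S)/\operatorname{Var}(S).$$
Given $S$, the orders within the two classes are independent and uniform. With $\alpha:=1-e^{-2}$ and $\eta:=(1-e^{-4\Gamma})/2\le\frac12$, this gives
$$\big|\mathbb E[f\mid S]-F(S)\big|\le\frac1M,\qquad F(x):=-\Big(1-\frac{\alpha x}M\Big)\Big(1-\frac{\eta(Q-x)}M\Big),$$
where the error comes from the half-full domain. On $[0,Q]$, we have $MF'\ge\frac34\alpha-\frac12>\frac17$, so $\operatorname{Cov}(F(S),S)\ge\operatorname{Var}(S)/(7M)$. Applying Cauchy–Schwarz to the error yields
$$\beta_s-\beta_l\ge\frac1{14}-\frac1{2\sqrt{\operatorname{Var}(S)}}.$$

The law of $S$ does not depend on $\Gamma$. If $S=x$, then exactly $x$ of the first $x+\lfloor(Q-x)/2\rfloor$ domains in the permutation are small. This is a hypergeometric event for a sample of between $Q/2-1$ and $Q$ out of $4Q$ domains, half of which are small. By Stirling's formula, its probability is $O(M^{-1/2})$ uniformly in $x$. Thus $\operatorname{Var}(S)\to\infty$. ∎

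**Proof of Proposition 3.** Suppose that such a design is faithful. By (iii), a support point with $R_{jk}\ne0$ shares its line in direction $e_j-e_k$ with another support point. By Eq. (1), $R_{jk}$ is a positive multiple of $z_j-z_k$, where $z:=H^{-1}\pi$. The differences $(z_k-z_d)_{k<d}$ are affine coordinates on the hyperplane of mixes, with origin $\mathbb E\pi$.

As no subset of caps sums to one, each vertex has exactly one coordinate $i$ strictly between its bounds. Take a vertex in the support and distinct $j,k\ne i$. Another vertex on its line in direction $e_j-e_k$ would have coordinates $j$ and $k$ at their bounds, with the same sum. This is impossible because $0,u_j,u_k,u_j+u_k$ are distinct. Hence the vertex lies on the line $L_i$ where all $z_j$ with $j\ne i$ coincide.

The vertex is not $\mathbb E\pi$, so $R_{ij}\ne0$ there for every $j\ne i$. Its $d-1$ edges are parallel to the vectors $e_i-e_j$, so all its neighbors lie in the support. The graph of a polytope is connected, and therefore every vertex lies on one of $L_1,\dots,L_d$. A line contains at most two vertices, which is a contradiction. ∎

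## Appendix C: Theoretical Analysis

Write $\bar u:=(\prod_{k\ge2}u_k)^{1/(d-1)}$. For every $\xi\in[-1,1]^{d-1}$, the mix
$$\pi=\frac u\kappa+\frac\omega2\sum_{k=2}^d\xi_ku_k\,(e_k-e_{k-1})\tag{7}$$
is feasible, since coordinate $k$ moves by at most $\omega u_k$. The linear part of $\xi\mapsto(\pi_2,\dots,\pi_d)$ is triangular with diagonal entries $\omega u_k/2$. Taking independent signs $\xi_k$ gives the lower bound in
$$\omega^2\bar u^2/4\ \le\ \sup\{\mathcal D:\text{all designs}\}\ \le\ \bar u^2/4.\tag{8}$$
The upper bound follows from Hadamard's inequality and $\operatorname{Var}(\pi_k)\le u_k^2/4$.

Both halves of Theorem 1 use the following standard fact.

> **Lemma 1 (Positive functionals are averages).** Let $\Omega$ be a nonempty compact subset of a Euclidean space, and let $\mathcal L$ be a linear functional on the polynomials of degree at most $L$. Suppose that $\mathcal L(1)=1$ and that $\mathcal L(P)\ge0$ whenever $P\ge0$ on $\Omega$. Then $\mathcal L$ is the expectation under a finitely supported probability measure on $\Omega$.

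*Proof.* Otherwise, $\mathcal L$ is strictly separated from the compact convex hull of the evaluations at points of $\Omega$. Some $P$ then has $\mathcal L(P)<\min_\Omega P$, and $P-\min_\Omega P$ violates positivity. ∎

### C.1 Shard sampling attains the upper bound

> **Lemma 2 (Matching moments within a small range).** Let $1\le\ell<\infty$, let $X_k$ be independent sums of $n_k\ge0$ uniform signs, and let $n=\sum_kn_k\ge1$. There is a random vector $Z$ with the same moments as $X$ up to degree $\ell+1$ such that
> $$|Z_k|\le\min\big(n_k,4\sqrt{\ell n_k}\big)\quad\text{for all }k,\qquad\Big|\sum_kZ_k\Big|\le\min\big(n,6\sqrt{\ell n}\big).$$

*Proof.* Let $L:=\ell+1\le2\ell$.

*Coordinates.* We first construct independent variables $\tilde X_k$. If $n_k\le2L$, let $\tilde X_k$ have the law of $X_k$. Otherwise, use the Gauss quadrature rule with $2L+1$ nodes for that law. This rule has positive weights and matches moments up to degree $4L+1$. Its nodes lie in $[-n_k,n_k]$ and are the eigenvalues of the Jacobi matrix (Gautschi, 2004). For a sum of signs, that matrix has zero diagonal and off-diagonal entries $\sqrt{i(n_k-i+1)}$ for $1\le i\le2L$. In both cases, $|\tilde X_k|\le\min(n_k,2\sqrt{2Ln_k})$.

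*Sum.* Let $\Omega$ be the part of the support of $\tilde X$ on which $|\sum_kx_k|\le4\sqrt{Ln}$. Since
$$\mathbb E\Big(\sum_k\tilde X_k\Big)^{4L}=\mathbb E\Big(\sum_kX_k\Big)^{4L}\le(4L-1)!!\,n^{2L}\le(2Ln)^{2L},$$
Markov's inequality gives $\Pr[\tilde X\notin\Omega]\le8^{-2L}$.

Bonami's lemma states that $\mathbb EP^4\le9^L(\mathbb EP^2)^2$ for a polynomial $P$ of degree at most $L$ in independent signs (O'Donnell, 2014, §9.1). By moment matching, the same holds for $P(\tilde X)$. Hölder's inequality then gives $\|P\|_2\le3^L\|P\|_1$. If $P\ge0$ on $\Omega$, its negative part satisfies
$$\mathbb EP_-\le8^{-L}\|P\|_2\le\tfrac12\|P\|_1,$$
so $\mathbb EP(\tilde X)\ge0$. Lemma 1 provides a vector $Z$ on $\Omega$ with the required moments. ∎

**Proof of the upper bound in Theorem 1.** Let $Z$ be as in Lemma 2, with $Z=X$ when $\ell=\infty$.

*Feasibility.* The choice of $n_k$ gives $\min(n_k,\sqrt{\ell n_k})\le\rho_k$. Any vector $x$ that obeys the bounds of Lemma 2 therefore satisfies
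$$\Big|x_k-\frac{n_k}n\sum_lx_l\Big|\le10\min\big(n_k,\sqrt{\ell n_k}\big)\le10\rho_k.$$
As $h(10\rho_k+1)\le\omega u_k$, the mixes $\Phi(x)$ and $\Phi(x)\pm h(e_j-e_k)$ are all feasible.

*Information.* The covariance of $\Phi(Z)$ has entries $h^2(n_j\mathbf 1_{j=k}-n_jn_k/n)$, so
$$\det H=h^{2(d-1)}\,\frac{n_1}n\prod_{k\ge2}n_k.$$
We have $n_1/n\ge1/d\ge2^{-(d-1)}$ and $n_k\ge\rho_k^2/(2p_k)$. Hence $\mathcal D\ge\omega^2\bar u^2/(484\,G_\ell)$.

*Faithfulness.* This covariance shows that $R_{jk}$ is a positive multiple of $Z_j/n_j-Z_k/n_k$. Let $X'$ be $X$ with one shard removed from each of the domains $j$ and $k$. Let $Z'$ be the vector that Lemma 2 provides for $X'$, with $Z'=X'$ when $\ell=\infty$. It obeys the same bounds as $Z$. Writing $v:=h(e_j-e_k)$, we obtain for every admissible outcome $f$
$$\begin{aligned}\mathbb E\Big[\Big(\frac{Z_j}{n_j}-\frac{Z_k}{n_k}\Big)f(\Phi(Z))\Big]&=\mathbb E\Big[\Big(\frac{X_j}{n_j}-\frac{X_k}{n_k}\Big)f(\Phi(X))\Big]\\&=\tfrac12\,\mathbb E\big[f(\Phi(X')+v)-f(\Phi(X')-v)\big]\\&=\tfrac12\,\mathbb E\big[f(\Phi(Z')+v)-f(\Phi(Z')-v)\big].\end{aligned}$$
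The first and last equalities use moment matching. For the second, exchangeability lets us replace $X_j/n_j$ and $X_k/n_k$ by the signs of the two removed shards, and we then average over these signs. The last line involves only feasible mixes, so it is nonnegative when $j$ dominates $k$.

By Eq. (8), $\operatorname{Price}_\ell\le121\,G_\ell/\omega^2$. For the second bound, take $\xi$ uniform on the unit sphere in Eq. (7). This design is faithful by Corollary 1 and has $\mathcal D=\omega^2\bar u^2/(4(d-1))$. ∎

### C.2 The smallest domain ties all slopes together

For $t\in\mathbb R^d$, let $Y_t(\pi):=\langle t,\pi-\mathbb E\pi\rangle$, where the mean is taken under the design.

> **Lemma 3 (Average slopes).** For an $\ell$-faithful design with $\ell<\infty$, there are probability measures $\nu_{jk}=\nu_{kj}$ on $\mathcal P$ with the following property. Fix $1\le i\le\ell$ and let $M_{jk}(t):=\int Y_t^{i-1}\,d\nu_{jk}$. Then
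> $$\beta_j(Y_t^i)-\beta_k(Y_t^i)=i\,(t_j-t_k)\,M_{jk}(t).\tag{9}$$
> Moreover, for distinct $j,k<d$,
> $$M_{jk}(t)=M_{jd}(t)\quad\text{whenever }t_k=t_d.\tag{10}$$

*Proof.* We work with polynomials on the hyperplane of mixes. The derivative $\partial:=\partial_j-\partial_k$ maps those of degree at most $\ell$ onto those of degree at most $\ell-1$. If $\partial f=0$, then $j$ and $k$ dominate each other, so $\beta_j(f)=\beta_k(f)$. Hence $\mathcal L(\partial f):=\beta_j(f)-\beta_k(f)$ is well defined.

Taking $f=\pi_j$ gives $\mathcal L(1)=1$. If $\partial f\ge0$ on the convex set $\mathcal P$, then $j$ dominates $k$, so $\mathcal L(\partial f)\ge0$. Lemma 1 provides $\nu_{jk}$, and Eq. (9) follows.

If $t_k=t_d$, then $\beta_k=\beta_d$ and thus $(t_j-t_k)M_{jk}(t)=(t_j-t_k)M_{jd}(t)$. This proves Eq. (10) for $t_j\ne t_k$, and continuity covers the remaining case. ∎

Changing $t_d$ to $t_k$ changes $Y_t$ by at most $u_d|t_k-t_d|$ on $\mathcal P$. When $u_d$ is small, Eq. (10) therefore holds approximately even when $t_k\ne t_d$.

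**Proof of Proposition 4.** Fix an exponent $i$ and a vector $t$ with $t_1=t_d=0$. By the preceding observation, $M_{jd}(t)$ and $M_{kd}(t)$ are both within $O(u_d)$ of $M_{jk}(t)$.

Let $x$ be the centered limit vector, and identify $t$ with its middle $d-2$ coordinates. Passing to the limit in Eqs. (2) and (9) shows that $\Sigma^{-1}\mathbb E[x\langle t,x\rangle^i]$ is a multiple of $t$. The gradient of $\mathbb E\langle t,x\rangle^{i+1}$ is thus parallel to $\Sigma t$, so this moment is constant on each of the connected surfaces $t^\top\Sigma t=\text{const}$.

Since $i$ is arbitrary and $x$ is bounded, $\Sigma^{-1/2}x$ is rotation-invariant. Its mean squared norm is $d-2$, so its support contains a centered sphere of radius at least $\sqrt{d-2}$. On this sphere, $x_k$ covers an interval of length at least $2\sqrt{(d-2)\Sigma_{kk}}$, which cannot exceed $u_k$. ∎

### C.3 The lower bound

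Fix $3\le\ell\le d$ and an $\ell$-faithful design. For $k\in K:=\{2,\dots,d-1\}$, let
$$y_k:=\sqrt{p_k}\,(\pi_k-\mathbb E\pi_k)/u_k,\qquad\text{so that }|y_k|\le\sqrt{p_k}.$$
We show that all but a small fraction of the eigenvalues of $\operatorname{Cov}(y)$ are bounded. The key step says that if the average variance is large, then regressing on a single coordinate removes a disproportionate part of it. Below, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_q$ is the $L^q$ norm under the design.

> **Lemma 4 (Variance decrement).** Let $I\subsetneq K$. For $k\in K\setminus I$, let $w_k$ be the residual of $y_k$ after linear regression on $(y_i)_{i\in I}$. Set
> $$B:=\operatorname{Cov}(w),\qquad b:=\operatorname{tr}(B)/d,\qquad\delta:=\max_k\|Be_k\|^2/B_{kk}.$$
> Then $\delta\ge b^{8/7}/128$.

*Proof.* We have $B_{kk}\le\delta$ and $\|Be_k\|\le\delta$ for every $k$, so $\chi:=\delta/b\ge1$. The claim is immediate if $b<1$, so assume that $\delta\ge b\ge1$.

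*Step 1: choosing a block of domains.* The set $J:=\{k:B_{kk}\ge b/2\}$ carries at least half of the trace, so $|J|\ge d/(2\chi)$. Choose $j\in J$ with the smallest $p_j$ and write $p:=p_j\in[1,d]$. Choose $T\subseteq J$ with $j\in T$ and $|T|=\min(|J|,\lfloor p\rfloor)$. Then $p/(2\chi)\le|T|\le p$.

Let $A:=B_{TT}$, which satisfies $\operatorname{tr}(A^2)\le\delta\operatorname{tr}(A)$. Let $V$ be the span of its eigenvectors with eigenvalues at most $2\delta$, and let $P_V$ be the orthogonal projection onto $V$. The other eigenvalues sum to at most $\operatorname{tr}(A^2)/(2\delta)\le\operatorname{tr}(A)/2$. Hence
$$\mathbb E\|P_Vw_T\|^2\ge\frac{\operatorname{tr}(A)}2\ge\frac{|T|\,b}4\ge\frac{pb}{8\chi}.\tag{11}$$
Let $q$ be the smallest even integer with $q\ge\max(p,4)$. Then $q-1\le\ell$, $q-2\le2p$, and $|T|\le q$.

*Step 2: the residual $w_j$ has a small moment.* The variable $U:=y_j-w_j$ equals $Y_t$ for some $t$ supported on $I$. Eqs. (2) and (9) with $i=q-1$ give $\mathbb E[w_jU^{q-1}]=0$. Thus $\mathbb EU^q=\mathbb E[y_jU^{q-1}]\le\sqrt p\,\|U\|_q^{q-1}$, and
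$$\|w_j\|_q\le\|y_j\|_q+\|U\|_q\le2\sqrt p.\tag{12}$$

*Step 3: so do nearby directions.* Let $v\in V$ have norm $\varepsilon:=1/(8\chi)$, and set $\theta:=e_j+v$ and $Y:=\langle\theta,w_T\rangle$. We claim that
$$\|Y\|_q\le16\sqrt p\,\delta^{1/4}.\tag{13}$$
We have $Y=Y_t$ for some $t$ supported on $T\cup I$, with $t_k=\theta_k\sqrt{p_k}/u_k$ for $k\in T$. Since $\rho_k\ge p_k\ge p$, these entries satisfy $u_d|t_k|\le|\theta_k|/\sqrt p$.

Apply Lemma 3 with $i=q-1$. The quantity $N_{kl}:=M_{kl}(t)^{1/(q-2)}$ is the norm of $Y_t$ in $L^{q-2}(\nu_{kl})$, so it is $u_d$-Lipschitz in $t_d$. By Eq. (10), $|N_{kl}-N_{kd}|\le2u_d|t_l|$. For distinct $k,l\in T$, it follows that
$$|N_{kd}-N_{ld}|\le2u_d(|t_k|+|t_l|)\le4/\sqrt p.\tag{14}$$
No bound on the entries of $t$ in $I$ is needed here.

Let $\Lambda$ be the diagonal matrix with entries $(q-1)N_{kd}^{q-2}$ for $k\in T$. As $w_T$ is uncorrelated with the coordinates in $I$, Eqs. (2) and (9) give
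$$g:=\mathbb E[w_TY^{q-1}]=A\Lambda\theta,\qquad\mathbb EY^q=\langle\theta,g\rangle.$$
We use $\|\theta\|\le\frac98$, $\|Ae_j\|\le\delta$, and $\|Av\|\le2\delta\varepsilon=b/4$, and distinguish two cases.

Suppose first that some $N_{kd}$ with $k\in T$ is below $12\sqrt p$. By Eq. (14), all of them are at most $16\sqrt p$. Since $q-1\le3p$,
$$\mathbb EY^q\le\|A\theta\|\,\|\Lambda\theta\|\le\tfrac54\delta\cdot\tfrac98\cdot3p\,(16\sqrt p)^{q-2}\le\delta\,(16\sqrt p)^q.$$
This gives Eq. (13), because $q\ge4$ and $\delta\ge1$.

Otherwise, Eq. (14) bounds the ratio of any two diagonal entries of $\Lambda$ by $(1+\frac1{3p})^{2p}<2$. These entries thus lie in $[a,2a]$ for some $a>0$, and
$$g_j=\Lambda_{jj}A_{jj}+\langle Ae_j,\Lambda v\rangle\ge\frac{ab}2-2a\delta\varepsilon=\frac{ab}4,$$
$$\langle v,g\rangle=\langle Av,\Lambda\theta\rangle\le\frac b4\cdot2a\cdot\frac98\le3g_j.$$
Therefore $\mathbb EY^q\le4g_j\le4\|w_j\|_q\|Y\|_q^{q-1}$. By Eq. (12), $\|Y\|_q\le8\sqrt p$, which again gives Eq. (13).

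*Step 4: some direction has a large moment.* Take a $\frac12$-net of the unit sphere of $V$ with at most $5^{|T|}\le5^q$ points. For every value of $w_T$, some net point $x$ has $\langle x,w_T\rangle\ge\frac12\|P_Vw_T\|$. Summing $q$-th powers over the net and using Eq. (11) with Jensen's inequality, we find a fixed net point $x$ with
$$\|\langle x,w_T\rangle\|_q\ge\frac1{10}\sqrt{\frac{pb}{8\chi}}.$$
With $v=\varepsilon x$, Eqs. (12) and (13) give $\varepsilon\|\langle x,w_T\rangle\|_q\le18\sqrt p\,\delta^{1/4}$. Together, these yield
$$b\le8\cdot1440^2\,\chi^3\delta^{1/2}\le2^{24}\,\delta^{7/2}/b^3.$$
Hence $\delta\ge2^{-48/7}b^{8/7}\ge b^{8/7}/128$. ∎

> **Theorem 2 (Spectrum of a faithful design).** There is an absolute constant $C$ such that, for $3\le\ell\le d$ and every $\ell$-faithful design, the $k$-th largest eigenvalue of $\operatorname{Cov}(y)$ is at most $C(d/k)^8$.

*Proof.* Start from $I=\emptyset$ and repeatedly add an index $j$ that attains $\delta$ in Lemma 4. Each step replaces $B$ by the Schur complement $B-Be_je_j^\top B/B_{jj}$ and lowers the trace by $\delta$. Let $B^{(i)}$ be the matrix after $i$ steps, padded with zeros, and let $b_i:=\operatorname{tr}(B^{(i)})/d$. Lemma 4 gives
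$$b_{i+1}\le b_i-\frac{b_i^{8/7}}{128\,d}.$$
By convexity of $x^{-1/7}$, we have $b_{i+1}^{-1/7}\ge b_i^{-1/7}+1/(896d)$ as long as $b_{i+1}>0$. Hence $b_i\le(896d/i)^7$.

For $k\ge2$, take $i=\lfloor k/2\rfloor\ge k/3$. The matrix $B^{(0)}-B^{(i)}$ has rank $i$, so Weyl's inequality gives
$$\lambda_k(B^{(0)})\le\lambda_{k-i}(B^{(i)})\le\frac{d\,b_i}{k-i}\le2\cdot2688^7\,(d/k)^8.$$
For $k=1$, it suffices that $\operatorname{tr}(B^{(0)})\le\sum_lp_l\le d^2$. ∎

**Proof of the lower bound in Theorem 1.** For $\ell\le2$, the bound follows from $\operatorname{Price}_\ell\ge1$ and $G_\ell\le2$. For $\ell>d$, every $\ell$-faithful design is $d$-faithful. We may thus assume that $3\le\ell\le d$. By Theorem 2,
$$\det\operatorname{Cov}(y)\le C^{d-2}\Big(\frac{d^{d-2}}{(d-2)!}\Big)^8\le C^{d-2}e^{8d}\le(Ce^{12})^{d-1}.$$
Since $\operatorname{Var}(\pi_d)\le u_d^2$ and $p_d=1$,
$$\det H\le\operatorname{Var}(\pi_d)\,\det\operatorname{Cov}(\pi_2,\dots,\pi_{d-1})\le\det\operatorname{Cov}(y)\prod_{k=2}^d\frac{u_k^2}{p_k}.$$
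Every $\ell$-faithful design therefore has $\mathcal D\le Ce^{12}\,\bar u^2/G_\ell$. Comparing with Eq. (8) proves the claim with $c=1/(4Ce^{12})$. ∎

**Proof of Corollary 2.** In (a), $G_{\min(\ell,d)}=G_\ell$. In (b), the upper bound follows from $G_\ell\le\min(\ell,\rho)$. For the lower bound, take $u_1=\dots=u_{d-1}=\rho u_d$ and write $x:=\min(\ell,d,\rho)$. Then $G_{\min(\ell,d)}=x^{(d-2)/(d-1)}\ge x/2$, because $x\le d\le2^{d-1}$. The same computation with $x=d$ proves (d). In (c), $G_\infty=(d^{d-1}/d!)^{s/(d-1)}\le e^s$. ∎

## Appendix D: Limitations

Theorem 1 determines the worst-case price in every regime, and the price of every cap vector when $\ell\le d$ or $\rho_1\le d$. When both $\ell$ and $\rho_1$ exceed $d$, its two bounds can differ for individual caps, and we leave this gap open.

We have not optimized the constants. In particular, $c$ is far too small to give numerical guidance at a few hundred domains, and Proposition 4 gives a usable constant only in the limit of a vanishing cap. For finite $\ell$, Lemma 2 proves that the design exists but does not give an efficient sampler. Both designs for $\ell=\infty$ are explicit.

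Faithfulness concerns the quantity that least squares estimates, so a finite sample from a faithful design still has sampling error. It guarantees an optimal target mix under single-index laws, but not under general outcomes. Finally, we ran no pretraining experiments, and Section 4 does not measure how often reversals occur in real corpora.
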